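# Transitive Closure in Quadratic Memory Does Not Give Fixed-Depth Min/Max Networks a General Navigation Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural description logic machines (NDLMs) capture three-variable logic in quadratic memory. With an added transitive closure operator, they solve all test instances of a grid navigation benchmark whose objects are the coordinates. We prove that no NDLM with this operator represents a general, memoryless policy for that domain. This holds for arbitrary real weights, pointwise functions, and positional encodings, even if they are chosen anew for every grid size. The result follows from a worst-case lower bound for all networks built from local functions, min/max aggregation, and widest-path closures. For large $n$, a network of depth $d$ fails on some $n\times n$ maze if it has at most $2^{n^\gamma}$ gates, local fan-in $n^\gamma$, and $n^{2+\gamma}$ closure entries per layer, where $\gamma=2^{-d-4}$. The exponent 2 is the threshold: for every $\delta>0$, networks of constant depth with $O(n^{2+\delta})$ closure entries navigate all mazes. It also follows that first-order logic with parameter-free transitive closure of binary relations cannot express grid connectivity or the parity of a binary relation, whatever built-in predicates are added.

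## 1 Introduction

A general policy has to work on instances of every size, so experiments alone cannot show that an architecture represents one. For NDLMs (Anonymous, 2027), the question has a logical answer, since their expressive power is that of three-variable first-order logic, FO$^3$. However, three of the five domains in which NDLMs learn policies use a further operator, the transitive closure of a role, and the characterization does not cover it. One of them is Navigation-xy, where the learned policy solves all 96 test instances.

Closure is an attractive extension. It follows paths of any length in a single layer and still stores only a quadratic number of values. It is also hard to analyze. It is not local, it turns the successor relations of the grid into linear orders, and on ordered structures unrestricted transitive closure logic captures NL (Immerman, 1987). Positional encodings remove the remaining symmetry, so that a lower bound has to be a lower bound for circuits.

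The aim of this work is to determine whether closure in quadratic memory is enough for navigation. We show that at fixed depth and with min/max aggregation it is not. This remains true if the network also has predicates of any fixed arity, and if the mazes consist of corridors without branches. On the other hand, any polynomial amount of additional closure memory suffices at fixed depth.

The main tool is an elimination lemma. If the weights given to a closure are simple functions of the input, one can fix a small part of the input so that, on all remaining inputs, only short paths matter. We combine this with a family of mazes that stays hard when any small part of it is fixed.

## 2 The Task: Navigation

An $n\times n$ instance of Navigation-xy (Ståhlberg et al., 2025) has $2n$ objects, the columns and the rows. Static roles give their successor relations and the blocked cells. Two more roles give the cell of the agent and the goal cell. An action moves the agent to a horizontally or vertically adjacent free cell. We call an instance a *maze* if the goal can be reached.

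A policy maps each state, together with the goal, to a set of applicable actions. It *solves* a maze if every execution that follows it reaches the goal. As in Anonymous (2027), policies have no memory and need not be optimal.

**Definition 2.1** (Navigation by a network)**.** The network receives, for each cell, three bits saying whether it is blocked, holds the agent, or is the goal. For each cell and direction, a designated gate gives the score of moving in that direction when the agent is in that cell. A selection rule maps the cell, the applicable moves, and their scores to a set of moves. The network *navigates all $n\times n$ mazes* if for some selection rule the resulting policy solves them all.

Thresholding the scores and taking the best score are both selection rules.

## 3 Related Work

**Logical approaches.** The hierarchy theorems for transitive closure logic of Grädel & McColm (1996) and Grohe (1996) concern structures without a built-in order. The parameter-free fragment FO$^*$, which contains the calculus of relations with closure, was studied on trees by ten Cate (2006). We know of no earlier lower bound for it in the presence of arbitrary built-in predicates. Uezato & Nakamura (2026) prove an exponential succinctness gap between FO$^3$ and the calculus of relations. Mao et al. (2023) bound the arity and depth of relational networks that represent policies, without closure layers.

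**Circuit approaches.** Parity is hard for circuits of constant depth (Ajtai, 1983; Furst et al., 1984; Håstad, 1986), also when a few majority gates are added (Aspnes et al., 1994). Such gates have one output, whereas one closure has as many outputs as the maze has cells. Our trade-off between depth and memory has the same form as the one between depth and wires for threshold circuits (Impagliazzo et al., 1997). Mazes of constant width can be searched in constant depth (Barrington et al., 1998).

**Techniques.** Our switching lemma adapts Håstad's block restrictions and Razborov's (1995) encoding proof; see Beame (1994). Shortcutting a single graph greedily, charging each long shortest path for the quadratically many pairs on it, goes back to Berman et al. (2010). We do this for all the graphs of an input-dependent family at once. Recursively balanced sums, folded into a grid, were used by Ambainis et al. (2020) for quantum query bounds. Our upper bound for navigation uses nested dissection (Lipton et al., 1979) and the description of spanning trees by widest paths (Maggs & Plotkin, 1988).

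## 4 Architecture

### 4.1 Closure Networks

A *closure network* computes with exact real numbers. Layer 0 holds the input bits and arbitrary constants. Each further layer reads earlier layers and consists of the following components.

**Local gates** apply an arbitrary function to at most $p$ gates. We call $p$ the *fan-in* of the network.

**Aggregation gates** take the minimum or the maximum of any number of gates.

**Closure blocks** read a $V\times V$ array $R$ of gates and produce the $V^2$ gates

$$\mathrm{cl}(R)(u,v)=\max_{s\ge1}\ \max_{u=v_0,v_1,\dots,v_s=v}\ \min_{1\le i\le s}R(v_{i-1},v_i).$$

This is the capacity of a widest path, and on Boolean arrays it is the transitive closure.

The *depth* is the number of layers after layer 0, and the *size* is the number of gates. The *closure memory* is the maximum, over the layers, of the sum of $V^2$ over the blocks of the layer. No equivariance or weight sharing is required.

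### 4.2 NDLMs as Closure Networks

Consider an NDLM with closure that has at most $m$ concepts and $m$ roles in its input and in each layer. Positional encodings are real-valued input concepts and roles that depend only on $n$, so they are constants in layer 0.

One NDLM layer becomes three layers of a closure network. The first forms the products used in role quantification and role composition. The second aggregates them, reduces the roles, and closes each role. The third applies the feed-forward networks, each of which reads at most $6m^2$ values. One final layer aggregates the scores of nullary actions by min or max.

An NDLM with $r$ layers on $2n$ objects is thus a closure network of depth $3r+1$, size $O(rm^2n^3)$, fan-in $6m^2$, and closure memory $4mn^2$. Neural logic machines (NLMs; Dong et al., 2019) of any fixed arity, with closure added for their binary predicates, translate in the same way. For fixed $r$ and $m$ they have constant depth and fan-in, polynomial size, and closure memory $O(n^2)$.

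## 5 Expressivity

The *parity of a role* on $n$ objects is the parity of its number of pairs. A network decides it if it is determined by one designated gate. Logarithms are binary.

**Theorem 5.1** (Quadratic closure memory is the threshold)**.**

(*Lower bound*) Let $d\ge1$, $\gamma=2^{-d-4}$, and $n\ge 2^{8^{d+4}}$. A closure network of depth $d$, size at most $2^{n^\gamma}$, fan-in at most $n^\gamma$, and closure memory at most $n^{2+\gamma}$ does not navigate all $n\times n$ mazes. Nor does it decide the parity of a role on $n$ objects.

(*Upper bound*) For every fixed $0<\delta\le1$, all $n\times n$ mazes are navigated by closure networks of depth $O(1/\delta)$, constant fan-in, and size and closure memory $O(n^{2+\delta})$. The parity of a role is decided at depth $O(\log\log n)$ with constant fan-in, polynomial size, and closure memory $O(n^2)$.

For parity, with polynomial size, constant fan-in, and quadratic closure memory, the optimal depth is therefore $\Theta(\log\log n)$. The networks in the upper bound are not NDLMs, since they apply closure to many patches of the input.

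**Corollary 5.2** (NDLMs with closure)**.** No NDLM with closure represents a general policy for Navigation-xy, and neither does an NLM of fixed arity with closure on its binary predicates. This holds even if weights, pointwise functions, and positional encodings depend on $n$. Moreover, for large $n$, an NDLM with closure and $m\le2^{\sqrt{\log n}}$ that navigates all $n\times n$ mazes has at least $\frac19\log\log n-2$ layers.

Let FO$^*$ be first-order logic in which transitive closure may be applied to any formula $\varphi(x,y)$ that has no other free variables. Other free variables would be called *parameters*.

**Corollary 5.3** (Closure logic with built-in predicates)**.** FO$^*$ with arbitrary numerical predicates expresses neither the parity of a binary relation nor the connectivity of two marked cells of a grid encoded as in Section 2. With a linear order and one parameter in the closure, the parity is expressible.

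The proofs are in Appendix A.

## 6 Conclusions

Closing the roles of a min/max network of fixed depth does not yield a general navigation policy, and positional encodings and higher arities do not help. The proof shows why: the input has quadratically many bits, and a quadratic amount of closure can be neutralized by fixing a small fraction of them. Closure over patches of cells avoids this with $O(n^{2+\delta})$ memory.

The lower bound is asymptotic and worst-case, so it does not conflict with the success of NDLMs on small benchmark instances. It does not cover policies with memory, sum or attention aggregation, or random features that are allowed to fail with small probability. For navigation, the best memory exponent at depth $d$ lies between $2+2^{-O(d)}$ and $2+O(1/d)$, and we leave its exact rate open.

## References

M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic*, 24, 1983.

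A. Ambainis, K. Balodis, J. Iraids, K. Khadiev, V. Kļevickis, K. Prūsis, Y. Shen, J. Smotrovs, and J. Vihrovs. Quantum lower and upper bounds for 2D-grid and Dyck language. In *MFCS*, 2020.

Anonymous. An architecture for predicate learning and its uses in planning. Under review at ICLR, 2027.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

D. A. M. Barrington, C.-J. Lu, P. B. Miltersen, and S. Skyum. Searching constant width mazes captures the AC$^0$ hierarchy. In *STACS*, 1998.

P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.

P. Berman, S. Raskhodnikova, and G. Ruan. Finding sparser directed spanners. In *FSTTCS*, 2010.

H. Dong, J. Mao, T. Lin, C. Wang, L. Li, and D. Zhou. Neural logic machines. In *ICLR*, 2019.

M. Furst, J. B. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17, 1984.

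E. Grädel and G. McColm. Hierarchies in transitive closure logic, stratified Datalog and infinitary logic. *Annals of Pure and Applied Logic*, 77, 1996.

M. Grohe. Arity hierarchies. *Annals of Pure and Applied Logic*, 82, 1996.

J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

N. Immerman. Languages that capture complexity classes. *SIAM Journal on Computing*, 16, 1987.

R. Impagliazzo, R. Paturi, and M. Saks. Size–depth tradeoffs for threshold circuits. *SIAM Journal on Computing*, 26, 1997.

R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM Journal on Numerical Analysis*, 16, 1979.

B. M. Maggs and S. A. Plotkin. Minimum-cost spanning tree as a path-finding problem. *Information Processing Letters*, 26, 1988.

J. Mao, T. Lozano-Pérez, J. B. Tenenbaum, and L. P. Kaelbling. What planning problems can a relational neural network solve? In *NeurIPS*, 2023.

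A. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.

S. Ståhlberg, B. Bonet, and H. Geffner. Learning more expressive general policies for classical planning domains. In *AAAI*, 2025.

B. ten Cate. The expressivity of XPath with transitive closure. In *PODS*, 2006.

Y. Uezato and Y. Nakamura. An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778, 2026.

## A Theoretical Details

### A.1 Proof Sketch of Theorem 5.1

**Lower bound.** We consider sums of $\pm1$ variables that are balanced at every scale. Their prefix sums are small, so almost $n^2$ variables fit into one maze, and the correct first move reveals the sign of the sum. We then simplify the network layer by layer until every gate is a shallow decision tree. Closures are removed by fixing a few variables, and aggregations by a random restriction. After each step, a smaller copy of the same problem survives. A shallow decision tree cannot solve the last copy.

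**Upper bound.** Widest paths in the grid are computed over a hierarchy of squares. They define a spanning forest, which the agent follows.

### A.2 Lower Bound

#### A.2.1 The Hard Function

For odd $b$, let $\mathcal T(b,i)$ be the complete $b$-ary tree of height $i$, with a $\pm1$ variable at each leaf. The *value* of a node is the sum of the leaves below it. An assignment is *critical* if every node has value $+1$ or $-1$. Both root values occur among the critical assignments.

**Proposition A.1.** Let $d\ge1$, $L=12\cdot2^d$, and let $a\ge2^{L^2}$ be odd. Consider a closure network on the leaves of $\mathcal T(a,L)$ of depth $d$, size at most $2^a$, fan-in at most $a$, and closure memory at most $a^{L+6}$. For any two of its gates, there are critical assignments with opposite root values that give the same pair of gate values.

The proof needs three lemmas. A *reduction* from $\mathcal T(b,i)$ to $\mathcal T(b',i')$ replaces each leaf of the first tree by a constant or by a leaf variable of the second. It must turn every critical assignment of the second tree into a critical assignment of the first with the same root value. Reductions compose.

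Decision trees have real labels. A *decision list* of width $t$ is a sequence of conjunctions of at most $t$ literals, called terms, each with a real label. The last term is empty, and the list returns the label of the first true term. Reductions increase neither the depth of trees nor the width of lists.

**Lemma A.2** (Repair)**.** Let $b\ge9$ be odd, and let $b'\ge b/3$ be the largest odd integer at most $b/2$. Let $\kappa$ be a partial assignment to the leaves of $\mathcal T(b,i)$, where $i\ge1$. Call a leaf *spoiled* if $\kappa$ assigns it, and an inner node spoiled if more than $b/4$ of its children are spoiled. Suppose that the root is not spoiled, and that below each spoiled node $\kappa$ extends to a critical assignment of the subtree. Then there is a reduction to $\mathcal T(b',i)$ that extends $\kappa$.

The hypotheses hold in particular if $\kappa$ is part of a critical assignment and assigns at most $(b/4)^i$ leaves.

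*Proof.* We show by induction on the height that the subtree of each unspoiled node has such a reduction. An unspoiled leaf remains a variable.

At an unspoiled inner node, keep $b'$ unspoiled children and use their reductions. Give each spoiled child a critical assignment that extends $\kappa$. Every other child can be fixed to either value, by applying its reduction to a suitable critical assignment. The number $b-b'$ of children not kept is even, and at most $b/4\le(b-b')/2$ of them are spoiled. So we can make their values sum to zero. The value of the node is then the sum of the values of the kept children, as required.

For the last statement, a spoiled node of height $i\ge1$ has more than $(b/4)^i$ assigned leaves below it. □

#### A.2.2 Eliminating Closures

**Lemma A.3** (Elimination)**.** Let $\mathcal X$ be a nonempty set of assignments to finitely many $\pm1$ variables. Consider closure blocks with at most $B$ entries in total, whose input entries are computed on $\mathcal X$ by decision trees of depth at most $k$. For every integer $\ell\ge2$ there is a partial assignment $\kappa$ such that:

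1. $\kappa$ assigns at most $4kB/\ell$ variables and extends to a member of $\mathcal X$;
2. on the members of $\mathcal X$ that extend $\kappa$, every output of every block is computed by a decision list of width $k\ell$.

*Proof.* Start with $\kappa$ empty and treat the blocks in turn, only ever extending $\kappa$. Call $x$ *admissible* if it belongs to $\mathcal X$ and extends the current $\kappa$.

Consider a block on $V$ vertices with input array $R_x$. Let $\theta_1>\dots>\theta_J$ be the labels of its decision trees, and let

$$G_j(x)=\{(u,v)\mid R_x(u,v)\ge\theta_j\}.$$

We go through phases $j=1,\dots,J$ and maintain one set $F$ of pairs of distinct vertices, initially empty. The invariant in phase $j$ is that, for every admissible $x$, every pair in $F$ is joined by a path in $G_j(x)$. Since $G_j(x)\subseteq G_{j+1}(x)$, the invariant carries over to the next phase with the same $F$.

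In phase $j$, repeat the following step as long as possible. Choose an admissible $x$ and a shortest path $v_0,\dots,v_\ell$ with exactly $\ell$ edges in $G_j(x)\cup F$. For each edge of the path that is not in $F$, add to $\kappa$ the values of $x$ that the decision tree of this edge reads. Then add all pairs $(v_p,v_q)$ with $p<q$ to $F$.

The assignment $x$ remains admissible. The edges just certified lie in $G_j(x')$ for all admissible $x'$, so the invariant is preserved.

A step assigns at most $k\ell$ variables. Because the path was shortest, none of the pairs with $q\ge p+2$ was in $F$ before, and there are $\ell(\ell-1)/2\ge\ell^2/4$ of them. All phases together thus take at most $4V^2/\ell^2$ steps and assign at most $4kV^2/\ell$ variables. Summing over the blocks gives claim 1.

Let $F_j$ be the set $F$ at the end of phase $j$. For every $x$ that is admissible at that time or later, all finite distances in $G_j(x)\cup F_j$ are less than $\ell$. Together with the invariant, this gives

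$$\mathrm{cl}(R_x)(u,v)\ge\theta_j\iff G_j(x)\cup F_j\text{ has a walk from }u\text{ to }v\text{ with }1\text{ to }\ell\text{ edges}.$$

The set $F_j$ does not depend on $x$. So the right-hand side is a disjunction of terms of width at most $k\ell$: choose a walk and, for each edge outside $F_j$, a branch of its tree with label at least $\theta_j$. Listing these terms with label $\theta_j$, in the order $j=1,\dots,J$, proves claim 2. □

#### A.2.3 Switching

Partition the leaves of $\mathcal T(b,i)$ into *groups*, one for each subtree of height $h$. An *open* assignment of a group fixes all its leaves but one, in such a way that both completions are critical. The value of the group then equals the value of the open leaf.

Draw a restriction $\rho$ independently for each group. With probability $1/8$ the group is *dead* and receives a uniformly random critical assignment. Otherwise it is *live* and receives a uniformly random open assignment.

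**Lemma A.4** (Switching)**.** Let $D=((b+1)/2)^h$ and $k\ge1$. For a decision list $f$ of width $t$, the probability that $f|_\rho$ has no decision tree of depth at most $k$ is at most $(56t/D)^k$.

*Proof.* Flipping a leaf keeps a critical assignment of a group critical exactly if all its ancestors in the group have the same value as the leaf. Each inner node has $(b+1)/2$ children of its own value, so there are $D$ such leaves. If a group has $Y$ critical assignments, it therefore has $YD/2$ open ones. A given open assignment has probability $\frac78\cdot\frac2{YD}$, and a given critical one has probability $\frac1{8Y}$. The ratio is $14/D$.

The canonical decision tree for $f|_\rho$ finds the first term that is not yet falsified and queries its unassigned variables. It stops if the term is true and repeats otherwise. Suppose that its depth exceeds $k$, and take the first $k$ queries on the first branch with more than $k$ queries. They fall into nonempty batches that come from terms $C_1,\dots,C_s$. Let $\pi_j$ be the answers to batch $j$, and let $\sigma_j$ assign the same variables as $C_j$ requires.

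Encode $\rho$ by $\rho'=\rho\sigma_1\cdots\sigma_s$ and a record. For each of the $k$ variables, the record holds its position in its term, whether it ends its batch, and its answer. There are at most $(4t)^k$ records.

The encoding is injective. Indeed, $C_j$ is the first term not falsified by $\rho\pi_1\cdots\pi_{j-1}\sigma_j\cdots\sigma_s$. The record then identifies batch $j$ and allows us to replace $\sigma_j$ by $\pi_j$. In the end all $k$ variables are known, and unassigning them gives $\rho$.

The restriction $\rho'$ arises from $\rho$ by turning $k$ live groups into dead ones, so $\Pr[\rho]=(14/D)^k\Pr[\rho']$. Summing over $\rho'$ and the records proves the bound. □

#### A.2.4 Proof of Proposition A.1

For all $b\ge a/9^d$ and $1\le i\le L$ we have $b\ge9$ and

$$(b/4)^i\ge a^{i-1},\qquad a^Le^{-b/24}<\tfrac12. \tag{1}$$

The first inequality holds because $(4\cdot9^d)^L\le2^{(2+4d)L}\le2^{L^2}\le a$. The second holds because $b\ge\sqrt a$, $L\le\log a$, and $a\ge2^{576}$.

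Let $e_j=12(2^j-1)$. We show the following by induction on $j\le d$. There is a reduction from $\mathcal T(a,L)$ to some $\mathcal T(b,L-e_j)$ with $b\ge a/9^j$, under which every gate in layers $0,\dots,j$ is computed on critical assignments by a decision tree of depth at most $a$.

For $j=0$, take the identity. Assume the claim for some $j<d$, write $e=e_j$, and consider layer $j+1$.

**From gates to lists.** Apply Lemma A.3 to the closure blocks of the layer, with $\mathcal X$ the critical assignments, $k=a$, and $\ell=a^{e+9}$. The number of assigned leaves is at most

$$4a\cdot a^{L+6}/a^{e+9}\le a^{L-e-1}\le(b/4)^{L-e}.$$

Lemma A.2 gives a reduction that extends this assignment and keeps the height. We write $b$ again for the new arity. The closure outputs are now decision lists of width $t=a^{e+10}$.

The other gates of the layer are such lists as well. A local gate has a decision tree of depth $a^2\le t$. For a maximum, list all branches of the trees of its arguments by decreasing label. For a minimum, list them by increasing label.

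**From lists to trees.** Draw $\rho$ with $h=e+12$. By (1), $D\ge a^{h-1}=at$. By Lemma A.4, the probability that some gate of the layer has no tree of depth at most $a$ is at most $2^a(56/a)^a<1/2$.

By the Chernoff bound, a node of height $h+1$ has more than $b/4$ dead groups as children with probability at most $e^{-b/24}$. By (1), this happens at some node with probability less than $1/2$. Fix a $\rho$ that avoids both events.

Regard the groups as the leaves of $\mathcal T(b,L-e-h)$, with the dead groups assigned their values. No inner node is spoiled, so Lemma A.2 applies. Substituting its reduction into the open leaves of the live groups gives a reduction of the current tree. The new height is $L-2e-12=L-e_{j+1}$, and the two repairs have divided the arity by at most 9. This completes the induction.

After $d$ layers the tree has height 12. Take any of its critical assignments and keep only the at most $2a\le(b/4)^{12}$ leaves read by the trees of the two given gates. By Lemma A.2, this partial assignment extends to critical assignments with either root value. Both gates are constant on these extensions. □

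#### A.2.5 From the Hard Function to Mazes

Let $d,\gamma,n$ be as in Theorem 5.1. Put $L=12\cdot2^d$, and let $a$ be the largest odd integer with $a^{L/2+2}\le n$. Since $n\ge2^{L^3}$, we have $a\ge2^{L^2}$ and hence $n<(a+2)^{L/2+2}\le2a^{L/2+2}$. As $\gamma\le1/L$, it follows that

$$n^\gamma\le a,\qquad n^{2+\gamma}\le a^{L+6}.$$

The network therefore meets the bounds of Proposition A.1 whenever each of its input bits is a constant or a literal over the leaves of $\mathcal T(a,L)$. Different input bits may share a leaf.

**Parity.** Assign the $a^L\le n^2$ leaves to distinct pairs of objects, and let the role consist of the pairs whose leaf is $+1$. If the root has value $v=\pm1$, the role has $(a^L+v)/2$ pairs. Its parity determines $v$, so no gate determines the parity.

**Navigation.** List the leaves from left to right, and put $P=aL$. A prefix of this list is a disjoint union of at most $P$ complete subtrees. In a critical assignment, all prefix sums thus lie in $[-P,P]$.

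A *tile* is a square of cells $(c,y)$ with $|c|,|y|\le2P+2$, entered from the west. Its entry port $i$, for $|i|\le P$, is the cell $(-2P-2,2i)$. All cells are blocked except for the following corridors.

- In the *shift tile* for $+1$, corridor $i$, for $-P\le i<P$, runs east along row $2i$ to column $-2i$. It then runs north to row $2i+2$ and east to the border. The shift tile for $-1$ is the mirror image in row 0.
- In the *left turn*, corridor $i$, for $|i|\le P$, runs east along row $2i$ to column $-2i$ and then north to the border. The *right turn* is the mirror image in row 0.
- In the *end tile*, rows $2$ and $-2$ are free from the west border to column 0, and column 0 is free between them. The agent stands at $(0,0)$.

Exit ports are numbered like entry ports: port $i$ lies $2i$ cells to the left of the center line, seen in the direction of travel. A shift tile for $z$ joins entry $i$ to exit $i+z$, and a turn joins entry $i$ to exit $i$. Different corridors of a tile never contain adjacent cells, and corridors meet the border only at ports. Rotated tiles can therefore be chained without creating other connections.

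Use an $s\times s$ array of tiles with $s=2a^{L/2}$. Traverse its rows in alternating directions, with turns in the first and last columns. This leaves $s(s-2)>a^L$ positions for other tiles. Fill them in order with one shift tile for each leaf, followed by the end tile. Block everything else, and put the goal on entry port 0 of the first shift tile. The array has side $s(4P+5)\le a^{L/2+2}\le n$, and the status of each cell depends on at most one leaf.

Take a critical assignment with root value $v$, and remove the agent's cell. The free cells form disjoint paths. The path that starts at the goal follows the prefix sums, enters the end tile at port $v$, and ends at the neighbor $(0,v)$ of the agent. The other free neighbor, $(0,-v)$, lies on a different path. In particular, the instance is a maze.

A policy that solves it must select the move to $(0,v)$ and no other. After a move to $(0,-v)$, an execution can reach the goal only by returning to the initial state. The policy would then also allow an execution that repeats this loop forever.

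The agent's cell and the two applicable moves are the same in all these mazes. If the network navigated them, the two corresponding score gates would determine $v$. This contradicts Proposition A.1. □

### A.3 Upper Bound

**Widest paths in the grid.** Put $h=\lceil2/\delta\rceil$ and $\beta=\lceil n^{1/h}\rceil$, and pad the grid with blocked cells to side $\beta^h+1$. Add one extra vertex $g$. Suppose that nonnegative symmetric weights are given on the pairs of adjacent cells and between each cell and $g$, where 0 means absent. We compute the widest-path value for each of these pairs.

The *squares* of level $i$ are the aligned squares with $\beta^i+1$ cells per side. Neighboring squares share their borders. For a square $X$, let $\partial X$ consist of its border cells and $g$. For $i\ge1$, the *skeleton* of $X$ is the union of the sets $\partial X'$ over its $\beta^2$ subsquares $X'$ of level $i-1$. It has $O(\beta^{i+1})$ vertices.

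Going up the levels, we compute the widest-path values within $X\cup\{g\}$ between the vertices of $\partial X$. At level 0 this takes a block on five vertices. At a higher level it takes one block on the skeleton. There a pair gets its largest value in a subsquare $X'$ with both vertices in $\partial X'$, or 0 if there is no such subsquare. This is correct because a path can change subsquares only at the skeleton.

Going down, we close each skeleton again, now also including the global values between the vertices of $\partial X$, which are known from the level above. A path can leave and re-enter $X\cup\{g\}$ only at $\partial X$, so this gives the global values on the skeleton. At level 1 the skeleton contains all cells of the square, and we obtain the required values.

The computation has depth $O(h)$. The blocks of level $i$ have $\beta^{2(h-i)}\cdot O(\beta^{2i+2})=O(n^{2+\delta})$ entries in total, which also bounds the number of gates per layer up to a constant factor.

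**The policy.** First give the edges between free cells distinct positive weights that depend only on their position, and give all other pairs weight 0. An edge between free cells belongs to the maximum spanning forest $M$ exactly if its weight equals the widest-path value of its ends. One run of the computation thus yields $M$, which does not depend on the agent's cell $z$.

In a second run, give weight 1 to the edges of $M$ not incident with $z$ and to the edge between the goal and $g$. Give all other pairs weight 0. The move to a neighbor $u$ gets score 1 if $zu\in M$ and the widest-path value between $u$ and $g$ is 1. Otherwise it gets score 0. Selecting the move with score 1 follows the unique path in $M$ to the goal.

**Parity.** The parity of $s$ bits is one output of a block on the vertices $(i,\sigma)$ with $0\le i\le s$ and $\sigma\in\{0,1\}$. The edge from $(i-1,\sigma)$ to $(i,\sigma')$ is present if $\sigma\oplus\sigma'$ equals bit $i$, and the output is the entry from $(0,0)$ to $(s,1)$.

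Let $N=n^2$. One layer of binary XOR gates leaves $\lceil N/s\rceil$ bits with $s=2$. While $s^2\le N$, combine $s$ bits at a time. This takes $O(N/s^2)$ blocks with $O(s^2)$ entries each and replaces $s$ by $s^2$. After $O(\log\log N)$ rounds, at most $\sqrt N+1$ bits remain, and one more block finishes the computation. □

### A.4 Proofs of the Corollaries

**Corollary 5.2.** For a fixed architecture, the network of Section 4.2 has constant depth and fan-in, polynomial size, and closure memory $O(n^2)$. The lower bound applies for large $n$.

For the quantitative statement, take $d=\lfloor\frac13\log\log n\rfloor-4$. Then $n\ge2^{8^{d+4}}$ and $n^\gamma\ge2^{(\log n)^{2/3}}$. For large $n$, an NDLM with $m\le2^{\sqrt{\log n}}$ and $3r+1\le d$ meets all the bounds of Theorem 5.1. A network that navigates all mazes thus has $3r+1>d$, which gives $r\ge\frac19\log\log n-2$. □

**Corollary 5.3.** Create one gate for each subformula of an FO$^*$ sentence and each assignment to its free variables. Numerical atoms are constants, connectives are local gates, and quantifiers are aggregation gates. Each closure subformula needs a single block, because it has no parameters. The network has constant depth and fan-in, polynomial size, and closure memory $O(n^2)$, so it does not decide parity.

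For connectivity, take the mazes of Section A.2.5, block the agent's cell, and mark the goal and the cell $(0,1)$ of the end tile. The marked cells are connected exactly if $v=1$. Proposition A.1 again applies.

Finally, a nonempty subset $S$ of a linear order has odd size exactly if its last element is reached from its first by zero or more steps that each skip one element of $S$. Applied to $\{y\mid E(x,y)\}$, with parameter $x$, this defines the set of objects with an odd number of $E$-successors. Applied to that set, it defines the parity of $E$. □
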